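\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypo}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\wu}{\widehat u}
\newcommand{\wxi}{\widehat\xi}
\newcommand{\wla}{\widehat\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\tw}{\widetilde w}
\DeclareMathOperator{\sgn}{sgn}

\title{Strong Local Optimality for Generalized $L^1$ Optimal Control Problems with a Vanishing Weight}
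\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-input control-affine problems with fixed endpoints and running cost $|u\,\psi(x)|$. We consider normal extremals made of finitely many bang arcs, zero control arcs and arcs sliding along $\{\psi=0\}$. The junctions may lie on this set, and away from the junctions the bang arcs may meet it in an arbitrary way. Under a strict form of the Maximum Principle and first-order nondegeneracy at the junctions, we prove that the positivity of a finite-dimensional second variation implies strict strong local optimality, with quadratic growth. If the trajectory has no abnormal lift and its bang arcs spend zero time in $\{\psi=0\}$, the condition is also necessary for quadratic growth.
\end{abstract}

\noindent\textbf{Keywords} Optimal control, second-order conditions, sparse control, nonsmooth cost

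\noindent\textbf{Mathematics Subject Classification} 49K15, 49K30, 49J52

\section{Introduction}

The absolute work done by an actuator is the integral of $|u\,\psi(x)|$, where $u$ is a force and the weight $\psi$ is a velocity. Its minimization has been used to model arm movements \cite{Berret} and the consumption of vehicles \cite{BO}. This cost has two singularities. The one at $u=0$ produces \emph{zero control arcs}, as in ordinary $L^1$ minimization. The one at $\psi=0$ is met whenever the motion stops or reverses.

Chittaro and Poggiolini \cite{CP19} proved that a regular bang-zero-bang extremal is a strict strong local minimizer if the second variation with respect to the switching times is coercive. They control the second singularity by two hypotheses: the trajectory is never tangent to $\{\psi=0\}$, and it never switches there. Their extension to singular arcs \cite{CP20} keeps both hypotheses, and thus excludes singular arcs contained in $\{\psi=0\}$.

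In this paper, we deal with the excluded situations. The reference trajectory is a finite concatenation of bang arcs, zero control arcs and \emph{sliding arcs}, which lie in $\{\psi=0\}$. The junctions may lie on this set. Away from the junctions, nothing is assumed on the zeros of $\psi$ along the bang arcs. We do require a strict form of the Maximum Principle and first-order nondegeneracy at the junctions; in particular, a bang arc may not be tangent to $\{\psi=0\}$ \emph{at a junction}. Under these assumptions we obtain a finite-dimensional sufficient condition for quadratic growth, which contains the theorem of \cite{CP19}. The condition is also necessary if there is no abnormal lift and the bang arcs spend zero time in $\{\psi=0\}$.

The second variation has to be changed in two ways. At a junction on $\{\psi=0\}$, short additional arcs must be inserted: we exhibit a non-optimal extremal whose switching-time problem has quadratic growth. A tangency, on the other hand, adds a nonnegative and possibly infinite term, which can make an extremal optimal although the rest of the second variation is negative.

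Hamiltonian methods \cite{ASZ,CP19} use the flow of the maximized Hamiltonian, whose construction depends on the hypotheses that we drop. We keep the pull-back used in those papers, but estimate the cost directly. After a Goh transformation \cite{Goh}, we blow up competing controls at each junction, and we solve the resulting planar problems by comparisons in the spirit of Miele's use of Green's theorem \cite{Miele}. Letting the multiplier depend on the variation is an idea of the Milyutin school \cite{MO}. The tangency term is a second subderivative \cite[Chapter 13]{RW}; see \cite{CW} for a related device in bang-bang control.

We finally mention the second-order conditions of \cite{VM,CCC,ABM} for $L^1$ costs, and those of Agrachev and Motta \cite{AM} for general piecewise regular extremals. In all of them the running cost is smooth in the state. First-order conditions for arcs lying on a surface of nonsmoothness are given in \cite{OR}.

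Section~\ref{sec:statement} contains the assumptions and the second variation, and Section~\ref{sec:exp} the expansion of the cost. The main result is proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. Three computations are postponed to the Appendices.

\section{Statement of the Problem and Assumptions}\label{sec:statement}

\subsection{Notations}
Let $M$ be a smooth $n$-dimensional manifold. We write $L_f$ for the Lie derivative along a vector field $f$, and $[f,g]=Dg\,f-Df\,g$. For $x\in\R$ we set $x_\pm=\max(\pm x,0)$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Statement of the Problem}
Given smooth vector fields $f_0,f_1$, a smooth function $\psi$ and a time $T>0$, the problem is
\begin{equation}\label{ocp}
\begin{gathered}
\text{minimize }\ J(u)=\int_0^T|u(t)\,\psi(\xi(t))|\,dt\quad\text{subject to}\\
\dot\xi=f_0(\xi)+uf_1(\xi),\qquad \xi(0)=\widehat x_0,\quad \xi(T)=\widehat x_f,\qquad |u|\le1 .
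\end{gathered}
\end{equation}
A \emph{control} is a measurable map $u\colon[0,T]\to[-1,1]$. It is \emph{admissible} if its trajectory from $\widehat x_0$ ends at $\widehat x_f$. We fix an admissible reference pair $(\wxi,\wu)$ and set
\[
a=\psi\circ\wxi,\qquad \alpha=(L_{f_0}\psi)\circ\wxi,\qquad \beta=(L_{f_1}\psi)\circ\wxi,\qquad\text{so that}\quad \dot a=\alpha+\wu\beta .
\]
We suppose that some times $0<\tau_1<\dots<\tau_N<T$, $N\ge1$, called \emph{nodes}, divide $[0,T]$ into arcs of three kinds:
\begin{itemize}
\item \emph{bang arcs}, where $\wu\equiv1$ or $\wu\equiv-1$;
\item \emph{zero arcs}, where $\wu\equiv0$;
\item \emph{sliding arcs}, where $a\equiv0$ and $\wu=-\alpha/\beta$, with $0<|\alpha|<|\beta|$ on the closed arc.
\end{itemize}
Two consecutive arcs are neither both sliding nor both bang with the same value. They may both be zero arcs only if $a$ vanishes at their common node.

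Let $\cR$ be the union of the closed bang and zero arcs, $\cS$ the union of the closed sliding arcs, and $d(t)=\min_j|t-\tau_j|$. We measure the deviation of a control from $\wu$ by
\[
\rho(u)=\max_{t\in[0,T]}\Big|\int_0^t(u-\wu)\,ds\Big|+\int_{\cR}|u-\wu|\,dt .
\]
Without sliding arcs, $\rho(u)$ is equivalent to $\|u-\wu\|_{L^1}$.

\begin{definition}
The trajectory $\wxi$ is a \emph{strong local minimizer} if $J(u)\ge J(\wu)$ for all admissible pairs $(\xi,u)$ with the graph of $\xi$ in some neighborhood of the graph of $\wxi$. It has \emph{quadratic growth} if there are such a neighborhood and $c>0$ for which all these pairs satisfy $J(u)\ge J(\wu)+c\,\rho(u)^2$.
\end{definition}

Since $\rho(u)=0$ only for $u=\wu$, quadratic growth implies strict strong local optimality.

\subsection{Assumptions}
Let $F_0,F_1$ be the Hamiltonian lifts of $f_0,f_1$, and let $\Psi$ be the lift of $\psi$ to $T^*M$. A \emph{multiplier} consists of a Lipschitz lift $\lambda$ of $\wxi$ and a measurable function $\mu$ such that, almost everywhere,
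\begin{gather}
|\mu|\le|\wu|,\qquad \mu a=|\wu a|,\label{mu}\\
\dot\lambda=\big(\overrightarrow{F_0}+\wu\overrightarrow{F_1}-\mu\overrightarrow{\Psi}\big)(\lambda),\qquad
\wu F_1(\lambda)-|\wu a|=\max_{|u|\le1}\big(uF_1(\lambda)-|ua|\big).\label{pmp}
\end{gather}
This is the normal form of the nonsmooth Maximum Principle \cite[Chapter 22]{Clarke}. We denote a multiplier simply by $\lambda$, and the set of all multipliers by $\Lambda$. For $\lambda\in\Lambda$ we put
\[
F(t)=F_1(\lambda(t)),\qquad \gamma(t)=\langle\lambda(t),[f_0,f_1](\wxi(t))\rangle,\qquad\text{so that}\quad\dot F=\gamma+\mu\beta .
\]
We also put $\Phi=\wu F-|a|$ on bang arcs and $\Phi=|a|-|F|$ on zero arcs. By \eqref{pmp}, $\Phi\ge0$.

\begin{hypo}\label{A1}
There is $\wla\in\Lambda$ for which $\Phi>0$ on $\cR\setminus\{\tau_1,\dots,\tau_N\}$ and $|\gamma|<|\alpha|$ on $\cS$.
\end{hypo}

When we work at a node $\tau$, the functions $\alpha,\beta,\gamma$ are evaluated at $\tau$, and we write
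\[
u^\pm=\wu(\tau\pm),\qquad k^\pm=\dot a(\tau\pm)=\alpha+\beta u^\pm .
\]
Between two bang arcs, $\Phi\ge0$ forces $F(\tau)=a(\tau)=0$. Hence every node is of one of five types:
\begin{itemize}
\item[(N0)] $a(\tau)\neq0$, between a bang arc and a zero arc;
\item[(N1)] $a(\tau)=0$, between a bang arc and a zero or sliding arc;
\item[(N2)] $a(\tau)=0$, between a zero arc and a sliding arc;
\item[(N3)] $a(\tau)=0$, between two zero arcs;
\item[(N4)] $a(\tau)=0$, between two bang arcs.
\end{itemize}
The two arcs may come in either order.

\begin{hypo}\label{A2}
At the nodes where $a(\tau)=0$, we have $k^\pm\ne0$ on each side occupied by a bang arc. Moreover, the multiplier $\wla$ satisfies
\begin{itemize}
\item $e\gamma\ne\alpha\sgn a(\tau)$ at nodes (N0), where $e$ is the value of the bang control;
\item $|\gamma|<|\alpha|$ at nodes (N1), (N2), (N3);
\item $|\gamma|>|\alpha|$ at nodes (N4).
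\end{itemize}
\end{hypo}

Both assumptions are in force from now on. For a bang arc adjacent to a node, we denote by $e$ its control value, by $k$ the corresponding slope $k^\pm$, and by $\sigma$ the sign of $a$ on the arc near the node. At nodes (N1)--(N3) we set $\kappa=\gamma/\alpha$.

\begin{lemma}\label{lem:signs}
Every $\lambda\in\Lambda$ has the following properties.
\begin{enumerate}
\item[(i)] On $\cS$, $F=0$ and $\gamma+\mu\beta=0$. At nodes (N0), $F=e\sigma a$. At the other nodes, $F=0$.
\item[(ii)] $e\gamma-\sigma\alpha\le0$ at a node where a bang arc ends, and $e\gamma-\sigma\alpha\ge0$ at a node where one begins.
\item[(iii)] $|\kappa|\le1$ at nodes (N1)--(N3), and $u^+\gamma\ge|\alpha|$ at nodes (N4).
\end{enumerate}
Furthermore, $\alpha k<0$ at nodes (N1), and $\wla$ satisfies $\Phi\ge c\,d$ on $\cR$.
\end{lemma}

\begin{proof}
Item (i) follows from \eqref{pmp} and the continuity of $F$. In particular $\Phi$ vanishes at the nodes. On a bang arc, near a node, $\dot\Phi=e\gamma-\sigma\alpha$, which gives (ii).

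On a zero arc, near a node where $a=0$, we have $\Phi=(|\alpha|-|\gamma|)\,d+o(d)$. On $\cS$, the inequality $|\mu|\le|\wu|$ reads $|\gamma|\le|\alpha|$. Thus $|\kappa|\le1$.

If $a(\tau)=0$, then $\sigma=-\sgn k^-$ on the left and $\sigma=\sgn k^+$ on the right. At a node (N4), (ii) then gives $u^+\gamma\ge\alpha\sgn k^\pm$, and (iii) follows from $k^-+k^+=2\alpha$. At a node (N1), (ii) for $\wla$ gives $\alpha\sgn k\le|\gamma|<|\alpha|$, so $\alpha k<0$.

Finally, the one-sided derivatives of $\Phi$ at the nodes are $\pm(e\gamma-\sigma\alpha)$ or $\pm(|\alpha|-|\gamma|)$. They are nonzero for $\wla$, so Assumption~\ref{A1} yields $\Phi\ge c\,d$.
\end{proof}

The conditions imposed on $\wla$ are therefore the strict forms of inequalities that hold for every multiplier.

\subsection{The Second Variation}
Let $\widehat S_t$ be the flow of $f_0+\wu(t)f_1$ from time $0$. In a fixed chart centered at $\widehat x_0$, define
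\[
g_t=\widehat S_{t*}^{-1}f_1\circ\widehat S_t,\qquad \psi_t=\psi\circ\widehat S_t,\qquad g(t)=g_t(0),\qquad \nu(t)=d\psi_t(0).
\]
These objects and their space derivatives are Lipschitz in $t$, and smooth on each closed arc. For $\lambda\in\Lambda$ put $p(t)=\lambda(t)\widehat S_{t*}$ and $A(t)=p(t)Dg_t(0)$. Then
\[
\dot p=\mu\nu,\qquad F=pg,\qquad \beta=\nu g .
\]

Consider functions $w\colon[0,T]\to\R$ with $w(0)=0$ that are Lipschitz except for jumps $\ep_j$ at the nodes. They stand for primitives of control variations. The induced variations of the state and of the weight are
\[
z_w=wg+\eta_w,\quad\text{where }\ \eta_w(t)=-\int_0^tw\dot g\,ds,\qquad\text{and}\qquad b_w=\nu z_w .
\]
Let $\widetilde V$ be the space of those $w$ that are constant on each bang or zero arc and satisfy $b_w=0$ on each sliding arc. The last condition is the Volterra equation $\beta w=-\nu\eta_w$, which determines $w$ on the arc from its past. So $\dim\widetilde V\le N$. We set
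\[
V=\{w\in\widetilde V: z_w(T)=0\}.
\]

\begin{definition}
A \emph{variation} $\delta=(w,\ell)$ consists of $w\in V$, a number $\ell_j\in[0,1]$ for each node (N3), and a number $\ell_j\ge0$ for each node (N4). It is \emph{trivial} if $w=0$ and $\ell_j=0$ at all nodes (N4).
\end{definition}

The second variation is the sum of a term from the arcs, a term from each node, and a contact term:
\begin{equation}\label{J2}
J''_\lambda[\delta]=Q_\lambda(w)+\sum_{j=1}^Nq_{\lambda,j}+\cC(w)\ \in\R\cup\{+\infty\}.
\end{equation}

\paragraph{The arcs.} For any $w$ as above, not necessarily in $V$, we set
\[
Q_\lambda(w)=\int_0^T\Big(\tfrac12\mu\,D^2\psi_t(0)[z_w]^2-\dot w\,Az_w\Big)dt-\sum_j\ep_jA(\tau_j)\frac{z_w(\tau_j-)+z_w(\tau_j+)}2 .
\]

\paragraph{The nodes.} We drop the index $j$. Put $b^\pm=b_w(\tau\pm)$, so that $b^+=b^-+\beta\ep$, and put $\bar b=(b^-+b^+)/2$. If $u^-\neq u^+$, let
\[
\theta=\frac{\ep}{u^--u^+},\qquad Y_*=b^-+k^-\theta=b^++k^+\theta .
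\]
Here $\theta$ is the shift of the switching time, and $Y_*$ is the weight at the shifted switching point. According to the type of the node, $q_\lambda$ is
\begin{align*}
\text{(N0)}\quad& e\sigma\ep\bar b+\tfrac12|e\gamma-\sigma\alpha|\,\ep^2,\\
\text{(N1)}\quad& \kappa\ep\bar b+\frac{1-e\sigma\kappa}{2|k|}\big(b_*^2-(\sigma Y_*)_+^2\big),\\
\text{(N2)}\quad& \kappa\ep\bar b,\\
\text{(N3)}\quad& \kappa\ep\bar b+\frac{\ep^2}2\big(|\alpha|+\beta\sgn(\alpha\ep)\big)_+\Big[\Big(1+\frac{\gamma\sgn\ep}{|\alpha|}\Big)\ell^2+\Big(1-\frac{\gamma\sgn\ep}{|\alpha|}\Big)(1-\ell)^2\Big],\\
\text{(N4)}\quad& \frac{|\gamma|}4(\ep^2+\ell^2)+\frac{(b^-)^2}{2|k^-|}+\frac{(b^+)^2}{2|k^+|}+\frac{Y_1|Y_1|}{2k^-}-\frac{Y_2|Y_2|}{2k^+}.
\end{align*}
In (N1), $b_*$ is the value $b^\pm$ on the bang side. In (N4), $Y_1=Y_*-k^-\ell/2$ and $Y_2=Y_*+k^+\ell/2$.

\paragraph{The contact term.} Let $Z$ be the set of zeros of $a$ on the closed bang arcs, nodes excluded. By Assumption~\ref{A2}, there is a small $d_0>0$ with $d>d_0$ on $Z$. Let $\cB$ be the part of the closed bang arcs where $d\ge d_0$. We set
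\begin{equation}\label{contact}
\cC(w)=\liminf_{r\downarrow0,\ V\ni w'\to w}\ \frac2{r^2}\int_{\cB\setminus Z}\big(|a|+r\,b_{w'}\sgn a\big)_-\,dt
\end{equation}
if $|b_w|=\widehat\mu\,b_w$ a.e.\ on $Z$, where $\widehat\mu$ belongs to $\wla$. Otherwise we set $\cC(w)=+\infty$; this cannot happen if $Z$ has measure zero. The following proposition, proved in Appendix~\ref{app:contact}, evaluates $\cC$.

\begin{proposition}\label{prop:contact}
Suppose that $Z$ is finite, let $w\in V$ and write $b=b_w$. For $s\in Z$, let $m\le\infty$ and $l\le\infty$ be the orders of vanishing of $a$ and $b$ at $s$.
\begin{enumerate}
\item[(i)] For $s\in Z\cap(0,T)$, let $\sigma_s$ be the sign of $a$ just after $s$, and put
\[
\cC_s(w)=\begin{cases}
b(s)^2/|\dot a(s)|&\text{if }m=1,\\
0&\text{if $a$ keeps its sign at $s$ and }\sigma_sb(s)\ge0,\\
6\,(\sigma_s\dot b(s))_-^2/|a'''(s)|&\text{if $m=3$ and }b(s)=0,\\
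0&\text{if $m>3$, $a$ changes sign, $b(s)=0$ and }\sigma_s\dot b(s)\ge0,\\
+\infty&\text{otherwise.}
\end{cases}
\]
Then $\cC(w)\ge\sum_s\cC_s(w)$. Equality holds if $m\le3$ on $Z\cap(0,T)$ and $m\le2$ on $Z\cap\{0,T\}$.
\item[(ii)] Suppose that $\dim V=1$ and that all the orders $m$ are finite. Let $a_m,b_l$ be the leading Taylor coefficients of $a,b$ at $s$. Then $\cC(w)$ is a sum over the one-sided neighborhoods of points $s\in Z$ on which $ab<0$. Each of them contributes $0$ if $m<2l+1$, contributes $b_l^2/((l+1)|a_m|)$ if $m=2l+1$, and contributes $+\infty$ if $m>2l+1$.
\end{enumerate}
\end{proposition}

\section{Expansion of the Cost}\label{sec:exp}

\subsection{Estimates along the Arcs}
Let $u$ be a control, not necessarily admissible, with trajectory $\xi$. Put
\[
v=u-\wu,\qquad w(t)=\int_0^tv\,ds,\qquad \zeta(t)=\widehat S_t^{-1}(\xi(t)),\qquad y=\psi\circ\xi .
\]
As long as $\zeta$ stays near the origin of the chart,
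\begin{equation}\label{dyn}
\dot\zeta=v\,g_t(\zeta),\qquad y-a=\nu\zeta+O(|\zeta|^2),\qquad \dot y-\dot a=\beta v+O(|\zeta|).
\end{equation}
For $\lambda\in\Lambda$ define
\[
\cL_\lambda(u)=J(u)-J(\wu)-p(T)\zeta(T),\qquad E_\lambda=|uy|-\mu y-vF .
\]
If $u$ is admissible, then $\cL_\lambda(u)=J(u)-J(\wu)$. Integrating $\frac d{dt}(p\zeta)$ and using \eqref{mu}, we get
\begin{equation}\label{identity}
\cL_\lambda(u)=\int_0^TE_\lambda\,dt+\int_0^T\Big(\mu\big(\psi_t(\zeta)-a-\nu\zeta\big)-v\,p\big(g_t(\zeta)-g\big)\Big)dt .
\end{equation}
The next lemma is proved in Appendix~\ref{app:goh}. It does not require $v$ to be small in $L^1$, which is essential on sliding arcs.

\begin{lemma}\label{lem:goh}
If $r=\|w\|_\infty$ is small, then, uniformly in $u$,
\[
\zeta=z_w+O(r^2),\qquad \cL_\lambda(u)=\int_0^TE_\lambda\,dt+Q_\lambda(w)+O(r^3).
\]
Moreover, $Q_\lambda(w_i)\to Q_\lambda(w)$ whenever the $w_i$ are uniformly bounded, $w_i\to w$ in $L^1$ and $w_i(T)\to w(T)$.
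\end{lemma}

\begin{lemma}\label{lem:arcs}
Let $\lambda\in\Lambda$. On $\cR$ we have
\begin{equation}\label{E1}
E_\lambda\ge\Phi|v|+\big(|\wu y|-\mu y\big)-|v|\,|y-a| .
\end{equation}
If $r=\|w\|_\infty$ is small and $[t_1,t_2]$ lies in a sliding arc, then
\begin{equation}\label{E2}
\int_{t_1}^{t_2}E_\lambda\,dt\ge\int_{t_1}^{t_2}\big(|\wu|-|\mu|-Cr\big)|y|\,dt-C\big(y(t_1)^2+y(t_2)^2\big).
\end{equation}
If moreover $\tw\in\widetilde V$ and $\Delta=w-\tw$, then on sliding arcs
\begin{equation}\label{E3}
|\Delta(t)|\le C\Big(|y(t)|+r^2+\int_0^t|\Delta|\,ds\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $E_\lambda=(|u|-|\wu|)|y|-vF+(|\wu y|-\mu y)$, and $(|u|-|\wu|)|a|-vF\ge\Phi|v|$ on $\cR$. This gives \eqref{E1}.

On a sliding arc, $F=0$, the sign of $\wu$ is constant, and $|uy|\ge|\wu y|+\sgn(\wu)\,v|y|$. By \eqref{dyn}, $y=O(r)$ and $v=\dot y/\beta+O(r)$ there. Integrating $\dot y|y|/\beta$ by parts yields \eqref{E2}.

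Finally, $b_{\tw}=0$ on a sliding arc, so $\beta\Delta=\nu z_w-\nu\eta_\Delta=y+O(r^2)-\nu\eta_\Delta$. This gives \eqref{E3}.
\end{proof}

\subsection{The Local Problem at a Node}
Fix a node $\tau$. We describe the limit of the problem in the fast time $s=(t-\tau)/r$. For $\pm s>0$, put $\bar u(s)=u^\pm$ and $\bar\mu(s)=\mu(\tau\pm)$. The value of $\bar\mu$ is $\sigma$ on a bang side, $0$ on a zero side, and $-\gamma/\beta$ on a sliding side.

\begin{definition}
A \emph{profile} with data $(b^-,\ep)$ is a measurable map $u\colon\R\to[-1,1]$ such that $u-\bar u$ has a primitive $W$ with $W(-\infty)=0$ and $W(+\infty)=\ep$, and such that, with $B=b^-+\beta W$:
\begin{itemize}
\item $|s|\,|u-\bar u|$ is integrable on each bang or zero side;
\item $|B|$ is integrable on each sliding side;
\item $eu\ge0$ if the node is of type (N0).
\end{itemize}
\end{definition}

We set $Y=(\alpha+\beta\bar u)s+B$, so that $Y'=\alpha+\beta u$. The cost of a profile is the absolutely convergent integral $\cN_\lambda(u)=\int_\R n_\lambda\,ds$, where
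\begin{equation}\label{n}
n_\lambda=\begin{cases}(u-\bar u)\big(e\sigma B-(\gamma-e\sigma\alpha)s\big)&\text{at nodes (N0)},\\
|uY|-\bar\mu Y-(u-\bar u)(\gamma+\beta\bar\mu)s&\text{at the other nodes.}\end{cases}
\end{equation}

Given the data, with $b^\pm=0$ on any sliding side, and given $\ell$ where relevant, the \emph{simple profile} $u^*$ is defined as follows.
\begin{itemize}
\item At nodes (N0), (N1) and (N2), $u^*$ switches once from $u^-$ to $u^+$, at $s=\theta$. There is one exception, at a node (N1) between a bang arc and a zero arc with $\sigma Y_*<0$. Then $u^*=-\alpha/\beta$ on $(-b^-/k^-,-b^+/k^+)$, while $u^*=u^-$ before and $u^*=u^+$ after this interval. Thus $Y$ slides along $0$ instead of changing sign.
\item At nodes (N3), $u^*$ vanishes outside one interval. If $\alpha(\alpha+\beta\sgn\ep)\le0$, this interval starts at $-b^-/\alpha$ and has length $|\beta\ep/\alpha|$, and on it $u^*=-\alpha/\beta$ and $Y=0$. Otherwise it has length $|\ep|$, on it $u^*=\sgn\ep$, and a fraction $\ell$ of it precedes the zero of $Y$.
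\item At nodes (N4), $u^*=0$ on $(\theta-\ell/2,\theta+\ell/2)$, while $u^*=u^-$ before and $u^*=u^+$ after this interval.
\end{itemize}
The function $u^*-\bar u$ depends continuously in $L^1$ on the data, and its support is bounded for bounded data. The following result is proved in Appendix~\ref{app:node}.

\begin{proposition}\label{prop:node}
Simple profiles satisfy $\cN_\lambda(u^*)=q_\lambda$ for all $\lambda\in\Lambda$. For every profile $u$ there is a simple profile $u^*$ with the same data such that $\cN_\lambda(u)\ge\cN_\lambda(u^*)$ for all $\lambda\in\Lambda$. If in addition $b^-=\ep=0$, $u^*=\bar u$ and $\cN_{\wla}(u)=0$, then $u=\bar u$ a.e.
\end{proposition}

\section{Main Result}\label{sec:main}

We say that $\wxi$ has an \emph{abnormal lift} if some covector $p_0\ne0$ satisfies $\wu(t)\,p_0g(t)=|p_0g(t)|$ a.e.

\begin{theorem}\label{main}
Let $(\wxi,\wu)$ be a concatenation of bang, zero and sliding arcs as in Section~\ref{sec:statement}, satisfying Assumptions~\ref{A1} and~\ref{A2}. Consider the condition
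\begin{equation}\label{SC}
\text{for every nontrivial variation $\delta$ there is $\lambda\in\Lambda$ such that }J''_\lambda[\delta]>0 .
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{SC} holds, then $\wxi$ is a strict strong local minimizer of \eqref{ocp}, with quadratic growth.
\item[(b)] Suppose that $Z$ has measure zero and that $\wxi$ has no abnormal lift. Then quadratic growth is equivalent to \eqref{SC}. Moreover, if $\wxi$ is a strong local minimizer, then $\max_{\lambda\in\Lambda}J''_\lambda[\delta]\ge0$ for every variation $\delta$.
\end{enumerate}
\end{theorem}

We deduce Theorem~\ref{main} from the following two-sided statement.

\begin{theorem}\label{aux}
Let Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}
\item[(i)] Let $(\xi_i,u_i)$ be admissible pairs such that $u_i\neq\wu$, $\xi_i\to\wxi$ uniformly, and
\[
\limsup_i\ \big(J(u_i)-J(\wu)\big)/\rho(u_i)^2\le0 .
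\]
Then some nontrivial variation $\delta$ satisfies $J''_\lambda[\delta]\le0$ for all $\lambda\in\Lambda$.
\item[(ii)] Under the hypotheses of Theorem~\ref{main}(b), let $\delta=(w,\ell)$ be nontrivial, with $\cC(w)<\infty$. Then $m_\delta=\max_{\lambda\in\Lambda}J''_\lambda[\delta]$ exists, and there is $c_\delta>0$ with the following property. For every $\epsilon_0>0$ there are $r_i\downarrow0$ and admissible controls $u_i\to\wu$ in $L^1$ such that
\[
\rho(u_i)\ge c_\delta r_i,\qquad \limsup_i\ \big(J(u_i)-J(\wu)\big)/r_i^2\le m_\delta+\epsilon_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
If quadratic growth fails, there is a sequence as in Theorem~\ref{aux}(i), so \eqref{SC} fails. This proves (a).

For (b), note that $J''_\lambda[\delta]=0$ if $\delta$ is trivial, and $J''_\lambda[\delta]=+\infty$ if $\cC(w)=+\infty$. For any other $\delta$, Theorem~\ref{aux}(ii) shows that the local inequality $J(u)\ge J(\wu)+c\rho(u)^2$, with $c\ge0$, implies $m_\delta\ge c\,c_\delta^2$.
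\end{proof}

\begin{proof}[Proof of Theorem~\ref{aux}(i)]
Let $r_i=\rho(u_i)$, and define $v_i,w_i,\zeta_i,y_i$ as in Section~\ref{sec:exp}. We pass to subsequences without notice.

\emph{Step 1: a priori bounds.} We have $\zeta_i\to0$ uniformly and $J(u_i)\le J(\wu)+o(1)$. Apply \eqref{identity} and \eqref{E1} to $\wla$, noting that $E_{\wla}\to0$ uniformly on $\cS$. This gives $\int_\cR d\,|v_i|\to0$, hence $\int_\cR|v_i|\to0$. On a sliding arc $v_i=\dot y_i/\beta+o(1)$, so an integration by parts shows that the oscillation of $w_i$ tends to zero. Thus $r_i\to0$.

Lemma~\ref{lem:goh} now gives $\|y_i-a\|_\infty\le Cr_i$ and $\int_0^TE_{\wla}\le Cr_i^2$. On $\cS$ we have $|\wu|-|\widehat\mu|=(|\alpha|-|\gamma|)/|\beta|\ge c$. Hence \eqref{E1} and \eqref{E2} imply
\begin{equation}\label{apriori}
\int_\cR d\,|v_i|+\int_\cS|y_i|+\int_\cB\big(|y_i|-\widehat\mu y_i\big)\le Cr_i^2 .
\end{equation}
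They also bound the integral of $E_{\wla}$ over any interval from below by $-Cr_i^2$. Consequently,
\begin{equation}\label{upper}
\int_IE_{\wla}\,dt\le Cr_i^2\quad\text{for every interval }I\subset[0,T].
\end{equation}

\emph{Step 2: the limit along the arcs.} Define $\tw_i\in\widetilde V$ by requiring $r_i\tw_i=w_i$ at the midpoint of every bang or zero arc other than the first arc. Let $\Delta_i=w_i-r_i\tw_i$. By \eqref{apriori} and Fubini's theorem, $|\Delta_i|\le Cr_i^2/d$ on $\cR$ and $\int_\cR|\Delta_i|\le Cr_i^2$. Together with \eqref{E3}, \eqref{apriori} and Gronwall's lemma, this gives
\begin{equation}\label{Delta}
\|\Delta_i\|_{L^1}\le Cr_i^2,\qquad |\Delta_i|\le Cr_i^2/d\ \text{ on }\cR,\qquad |\Delta_i|\le C(|y_i|+r_i^2)\ \text{ on }\cS .
\end{equation}
Since $y_i(T)=a(T)$, we get $\Delta_i(T)=O(r_i^2)$ whatever the last arc is. Since $\zeta_i(T)=0$, it follows that $z_{\tw_i}(T)=O(r_i)$.

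The space $\widetilde V$ has finite dimension. We can therefore modify $\tw_i$ by $O(r_i)$ so that $\tw_i\in V$, and \eqref{Delta} still holds. The $\tw_i$ are bounded, so we may assume $\tw_i\to w\in V$. By Lemma~\ref{lem:goh}, $Q_\lambda(w_i)/r_i^2\to Q_\lambda(w)$ for all $\lambda\in\Lambda$.

\emph{Step 3: the contact term.} On $\cB$ we have $y_i=a+r_ib_{\tw_i}+O(r_i^2)$ uniformly. Dividing \eqref{apriori} by $r_i$ gives $|b_w|=\widehat\mu b_w$ a.e.\ on $Z$. On $\cB\setminus Z$, every multiplier has $\mu=\sgn a$, and
\begin{equation}\label{kink}
\int_{\cB\setminus Z}\big(|y_i|-\mu y_i\big)=2\int_{\cB\setminus Z}\big(|a|+r_ib_{\tw_i}\sgn a\big)_-+o(r_i^2).
\end{equation}
Indeed, the integrands differ by $O(r_i^2)$, and both vanish outside $\{0<|a|\le Cr_i\}$, a set whose measure tends to zero. Therefore
\[
\liminf_i\ r_i^{-2}\int_\cB(|y_i|-\mu y_i)\ge\cC(w).
\]

\emph{Step 4: the limit at the nodes.} Fix a node $\tau$. We may assume that $u_i(\tau+r_is)$ and its absolute value converge weakly$^*$ on bounded intervals, to functions $u(s)$ and $\varpi(s)\ge|u(s)|$. We may also assume that, locally uniformly,
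\[
\frac{w_i(\tau+r_is)}{r_i}-w(\tau-)\to W(s),\qquad \frac{(y_i-a)(\tau+r_is)}{r_i}\to B(s)=b^-+\beta W(s),
\]
where $W'=u-\bar u$ and $b^\pm,\ep$ are the data of $w$.

On a bang or zero side, \eqref{apriori} shows that $|s||u-\bar u|$ is integrable. By \eqref{Delta}, $W$ tends to $0$ at $-\infty$, or to $\ep$ at $+\infty$, on such a side. On a sliding side, \eqref{apriori} shows that $B$ is integrable. Being Lipschitz, $B$ tends to $0=b^\pm$, and since $\beta\neq0$, $W$ again has the required limit.

Consider the window $I_i=\{|t-\tau|\le Rr_i\}$, with $R$ fixed. If $a(\tau)=0$, then $y_i(\tau+r_is)/r_i\to Y$ and $F(\tau+r_is)/r_i\to(\gamma+\beta\bar\mu)s$ uniformly on $[-R,R]$. Hence
\begin{equation}\label{win1}
r_i^{-2}\int_{I_i}E_\lambda\,dt\to\int_{-R}^R\big(n_\lambda+(\varpi-|u|)|Y|\big)ds .
\end{equation}
At a node (N0), on $I_i$ we have
\[
E_\lambda=v_i\big(e\sigma(y_i-a)-(F-e\sigma a)\big)+2(eu_i)_-|y_i| .
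\]
The function $F-e\sigma a$ vanishes at $\tau$ and has derivative $\gamma-e\sigma\alpha$. Hence
\begin{equation}\label{win0}
r_i^{-2}\int_{I_i}E_\lambda\,dt=\int_{-R}^Rn_\lambda\,ds+o(1)+2r_i^{-2}\int_{I_i}(eu_i)_-|y_i|\,dt .
\end{equation}
Here $|y_i|\ge c$, so \eqref{upper} forces $eu\ge0$ and $\varpi=|u|$.

Thus at each node $\tau_j$ we obtain a profile $u^j$ with the data of $w$. We write $B^j,Y^j,\varpi^j$ for the associated functions. Proposition~\ref{prop:node} provides simple profiles, and hence a variation $\delta=(w,\ell)$.

\emph{Step 5: the lower bound.} We may assume that $r_i^{-2}\int_\cS|y_i|\to S$. Let $S_0\ge0$ be $S$ minus the sum of the integrals of $|B^j|$ over all sliding sides.

Outside the windows we use Lemma~\ref{lem:arcs}. By \eqref{apriori}, the last term of \eqref{E1} contributes at least $-Cr_i^2/R$. After division by $r_i^2$, the boundary terms of \eqref{E2} converge to multiples of $B^j(\pm R)^2$ on the sliding sides, and these tend to $0$ as $R\to\infty$. Inside the windows we use \eqref{win1} and \eqref{win0}. Letting first $i\to\infty$ and then $R\to\infty$ in Lemma~\ref{lem:goh}, we obtain, for every $\lambda\in\Lambda$,
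\begin{equation}\label{lower}
0\ge Q_\lambda(w)+\cC(w)+\sum_j\cN_\lambda(u^j)+\sum_{a(\tau_j)=0}\int_\R(\varpi^j-|u^j|)|Y^j|\,ds+c_\lambda S_0 .
\end{equation}
Here $c_\lambda=\min_\cS(|\wu|-|\mu|)\ge0$ and $c_{\wla}>0$; the last term is absent if $\cS=\emptyset$. By Proposition~\ref{prop:node}, $J''_\lambda[\delta]\le0$.

\emph{Step 6: $\delta$ is nontrivial.} Suppose that it is trivial. Then all the terms of \eqref{lower} for $\wla$ are nonnegative, so they all vanish. Proposition~\ref{prop:node} gives $u^j=\bar u$ and $B^j=0$ at every node. Hence $S=0$, and $\varpi^j=0$ on zero sides.

On a bang arc $|v_i|=1-eu_i$, and on a zero arc $|v_i|=|u_i|$. The weak convergences of Step 4 thus show that the integral of $|v_i|$ over the part of $\cR$ inside the windows is $o(r_i)$. Over the rest of $\cR$ it is at most $Cr_i/R$. So $\int_\cR|v_i|=o(r_i)$.

The $y_i$ are uniformly Lipschitz and $\int_\cS|y_i|=o(r_i^2)$, so $\max_\cS|y_i|=o(r_i)$. By \eqref{Delta} and $\tw_i\to0$, we get $w_i=o(r_i)$ uniformly on $\cS$, and therefore on $[0,T]$. This means that $r_i=\rho(u_i)=o(r_i)$, a contradiction.
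\end{proof}

\begin{proof}[Proof of Theorem~\ref{aux}(ii)]
\emph{Step 1: realizing the variation.} Choose $r_i\downarrow0$ and $\tw_i\to w$ in $V$ that attain the lower limit \eqref{contact}. Fix $R$ so large that the simple profiles of $(\tw_i,\ell)$ agree with $\bar u$ outside $[-R,R]$. We define a control $u_i$ forward in time.
\begin{itemize}
\item On each window $|t-\tau_j|\le Rr_i$, it is the simple profile evaluated at $(t-\tau_j)/r_i$.
\item On the rest of $\cR$, it is $\wu$.
\item On the remaining part $[t_1,t_2]$ of a sliding arc, it is the feedback $(\dot y_i-L_{f_0}\psi)/L_{f_1}\psi$ that imposes $y_i(t)=y_i(t_1)\big(1-(t-t_1)/r_i\big)_+$.
\end{itemize}

We claim that $w_i-r_i\tw_i$ is $O(r_i)$ on the windows and $O(r_i^2)$ elsewhere. We argue piece by piece, applying Lemmas~\ref{lem:goh} and~\ref{lem:arcs} on initial intervals. Across a window, both $w_i$ and $r_i\tw_i$ change by $r_i$ times the jump of $\tw_i$, up to $O(r_i^2)$. On each remaining piece of $\cR$ both are constant. At the beginning of a sliding part, the claim for earlier times gives $y_i(t_1)=O(r_i^2)$, so $\dot y_i=O(r_i)$ on $[t_1,t_2]$. The reference trajectory solves the same closed-loop equation with $0$ in place of $\dot y_i$. Gronwall's lemma then gives $u_i-\wu=O(r_i)$ on $[t_1,t_2]$, and in particular $|u_i|<1$. Now \eqref{E3} extends the claim to $[t_1,t_2]$.

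It follows that $\zeta_i(T)=O(r_i^2)$, that $u_i\to\wu$ a.e., and that $Q_\lambda(w_i)/r_i^2\to Q_\lambda(w)$. Since $\delta$ is nontrivial, there is $c_\delta>0$ with $\rho(u_i)\ge2c_\delta r_i$ for large $i$. This comes from the first term of $\rho$ if $w\ne0$, and from the second term otherwise.

On the bang arcs outside $\cB$ we have $|a|\ge c\,d$. We may assume that $R$ was chosen with $cR>\sup|b_w|$. Then, for large $i$, $E_\lambda$ vanishes on $\cR\setminus\cB$ outside the windows, and the integrands $n_\lambda$ of the limit profiles vanish outside $[-R,R]$. The sliding parts contribute $O(r_i^3)$ to $\int E_\lambda$. On $\cB$ we use \eqref{kink}, recalling that $Z$ has measure zero. On the windows we use \eqref{win1} and \eqref{win0}, whose extra terms vanish here. We conclude that
\begin{equation}\label{recovery}
\cL_\lambda(u_i)/r_i^2\to J''_\lambda[\delta]\qquad\text{for all }\lambda\in\Lambda .
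\end{equation}
Along a subsequence, $\zeta_i(T)/r_i^2\to-x_*$ and $(J(u_i)-J(\wu))/r_i^2\to J_*$ for some $x_*\in\R^n$ and $J_*\in\R$. Thus $J''_\lambda[\delta]=J_*+p(T)x_*$ for all $\lambda\in\Lambda$.

\emph{Step 2: duality.} Let $\cK$ be the convex cone generated by the differences $u-\wu$, where $u$ is a control. For $v\in\cK$ put $z^v(t)=\int_0^tvg\,ds$. Since there is no abnormal lift, the convex cone $\{z^v(T):v\in\cK\}$ lies in no half-space, so it is $\R^n$.

Let $D(x;h)$ be the directional derivative of $|\cdot|$ at $x$ in the direction $h$. Define
\[
P(v)=\int_0^T\big(|a|\,D(\wu;v)+|\wu|\,D(a;\nu z^v)\big)dt=\max_\mu\int_0^T\big(|a|\,D(\wu;v)+\mu\nu z^v\big)dt ,
\]
where $\mu$ ranges over the convex and weakly$^*$ compact set defined by \eqref{mu}. Given $\mu$ and a covector $p_T$, let $p(t)=p_T-\int_t^T\mu\nu$. Then
\[
\int_0^T\big(|a|D(\wu;v)+\mu\nu z^v\big)dt-p_Tz^v(T)=\int_0^T\big(|a|D(\wu;v)-v\,pg\big)dt .
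\]
The right-hand side is nonnegative on $\cK$ exactly when $(p,\mu)$ satisfies the maximality condition in \eqref{pmp}. The left-hand side is convex and continuous in $v$, and affine and weakly$^*$ continuous in $\mu$. By the minimax theorem \cite{Sion}, $\inf_v$ and $\max_\mu$ can therefore be exchanged. So $P(v)\ge p_Tz^v(T)$ on $\cK$ if and only if $p_T=p(T)$ for some $\lambda\in\Lambda$.

It follows that $\pi(x)=\inf\{P(v):v\in\cK,\ z^v(T)=x\}$ is a finite sublinear function on $\R^n$, whose linear minorants are the covectors $p(T)$ of the multipliers. Hence $\pi(x)=\max_{\lambda\in\Lambda}p(T)x$, and $m_\delta=J_*+\pi(x_*)$.

\emph{Step 3: restoring the endpoint.} Since $\pi$ is continuous, we can choose $v^0,\dots,v^n\in\cK$ with $P(v^l)\le\pi(x_*)+\epsilon_0$ such that $x_*$ is interior to the simplex with vertices $z^{v^l}(T)$. Let $\Sigma$ be the convex hull of the $v^l$. Take $L$ so large that $\wu+v/L$ is a control for all $v\in\Sigma$. For large $i$,
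\[
u_i^v=(1-Lr_i^2)\,u_i+Lr_i^2\,(\wu+v/L)
\]
is a control, and $(u_i^v-u_i)/r_i^2\to v$ boundedly and a.e. By \eqref{dyn} and Gronwall's lemma, $(\zeta_i^v-\zeta_i)/r_i^2\to z^v$, uniformly in $t$ and in $v\in\Sigma$. So the continuous maps $v\mapsto\zeta_i^v(T)/r_i^2$ converge uniformly to $v\mapsto z^v(T)-x_*$. By Brouwer's theorem they have zeros $v_{(i)}\in\Sigma$ for large $i$. We may assume $v_{(i)}\to v\in\Sigma$.

The corresponding controls $u_i'$ are admissible, and $\rho(u_i')\ge c_\delta r_i$ for large $i$. If $y_i'$ is the weight along their trajectories, then
\[
|u_i'y_i'|-|u_iy_i|=(|u_i'|-|u_i|)\,|y_i'|+|u_i|\,(|y_i'|-|y_i|).
\]
If $x_i\to x$, $h_i\to h$ and $t_i\downarrow0$, then $\limsup(|x_i+t_ih_i|-|x_i|)/t_i\le D(x;h)$. Fatou's lemma therefore gives
\[
\limsup_i\big(J(u_i')-J(u_i)\big)/r_i^2\le P(v)\le\pi(x_*)+\epsilon_0 .
\]
The controls $u_i'$ have all the required properties.
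\end{proof}

\begin{remark}\label{rem:CP}
For a bang-zero-bang extremal, $V$ is given by $\ep_1g(\tau_1)+\ep_2g(\tau_2)=0$. We have $g(\tau_j)\neq0$, because $F\neq0$ at nodes (N0) and $\beta\ne0$ at nodes (N1). Hence $\dim V\le1$. For analytic data, $Z$ is finite and all orders of contact are finite, so Proposition~\ref{prop:contact}(ii) makes $J''_\lambda$ fully explicit.

Under the hypotheses of \cite{CP19}, with the strict maximality inequalities understood to hold at $t=0,T$ as well, Assumptions~\ref{A1} and~\ref{A2} are satisfied. Both nodes are of type (N0) and all zeros of $a$ are simple, so we may take $\tw_i=w$ in \eqref{recovery}. That formula identifies $J''_{\wla}$ with the second-order term of the Lagrangian of the switching-time problem. Its coerciveness, which is assumed in \cite{CP19}, implies \eqref{SC}. Thus Theorem~\ref{main}(a) contains the main theorem of that paper.
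\end{remark}

\begin{remark}
Take $w=0$, with $\ell=1$ at one node (N4) and $\ell=0$ at the others. Then $J''_\lambda[\delta]=\frac14\big(|\gamma|-\max(|\alpha|,|\beta|)\big)$. Under the hypotheses of Theorem~\ref{main}(b), a minimizer with a bang-bang junction must therefore have a multiplier with $|\gamma|\ge\max(|\alpha|,|\beta|)$ there. This strengthens the first-order inequality $|\gamma|\ge|\alpha|$.
\end{remark}

\section{Examples}\label{sec:ex}

The first two examples use the planar system $\dot x_1=1-u$, $\dot x_2=u$, and parameters $\omega\in\R$ and $h>0$ with $h|\omega|<1$. The reference trajectory runs from $(-h,-1)$ to $(0,-1)$ with $u=0$, then to $(0,1)$ with $u=1$, and then to $(h,1)$ with $u=0$. Here $\gamma=0$, $A=0$, $\alpha=\partial_1\psi$ and $\beta=\partial_2\psi-\partial_1\psi$. The elements of $V$ equal a constant $\ep$ on the bang arc and vanish elsewhere.

\medskip\noindent\emph{Switching on the zero set.} Let $\psi=1-x_2^2+2x_1x_2-\omega x_1^2$. There is a multiplier with $F=0$ on the zero arcs and $\Phi=1-x_2^2$ on the bang arc. Both nodes are of type (N1), with $(\alpha,\beta)=(-2,4)$ and $(2,-4)$, and Assumptions~\ref{A1} and~\ref{A2} hold. We find $\cC=0$ and
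\[
Q=-(6+2\omega)\ep^2,\qquad q_1=4\ep^2-\ep_+^2,\qquad q_2=4\ep^2-\ep_-^2,\qquad J''=(1-2\omega)\ep^2 .
\]
So $\wxi$ is a strict strong local minimizer for $\omega<1/2$.

The admissible controls with the same structure as $\wu$ have their bang arc on a line $x_1=\theta$. Their cost is
\[
\int_{-1}^1|\psi(\theta,x)|\,dx=J(\wu)+(2-2\omega)\theta^2+o(\theta^2).
\]
For small $\theta>0$ we can instead slide along $\{\psi=0\}$ from $(0,-1)$ up to the line $x_1=\theta$, then use $u=1$ until $x_2=1$, and then use $u=0$. This control is admissible because $\dot x_1+\dot x_2=1$. Its cost is
\[
\int_{-1}^1\psi(\theta,x)_+\,dx=J(\wu)+(1-2\omega)\theta^2+o(\theta^2).
\]
For $1/2<\omega<1$, therefore, the switching-time problem has quadratic growth, but $\wxi$ is not a strong local minimizer. The inserted arcs cannot be omitted from the test.

\medskip\noindent\emph{A tangency.} Let $\psi=x_2^m+x_1-\omega x_1^2x_2$, with $m$ odd. There is a multiplier with $F=1$ on the zero arcs and $\Phi=1-|x_2|$ on the bang arc. Both nodes are of type (N0), and the assumptions hold. For $m=1$ we get $J''=(1-\omega)\ep^2$. For $m\ge3$ we get $Q+q_1+q_2=(2-\omega)\ep^2$, which is negative for $\omega>2$ and $\ep\ne0$. However, $b_w=-\ep$ at the point of tangency, so $\cC(w)=+\infty$ for $w\ne0$. Thus, for $m\ge3$, the trajectory is a strict strong local minimizer for every $\omega$.

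\medskip\noindent\emph{A stop on a slope.} Let $\dot x_1=x_2$, $\dot x_2=u-g_0$ with $0<g_0<1$, and $\psi=x_2$. A vehicle rolling backwards is stopped with $u=1$, is held at rest on $[\tau_1,\tau_2]$ with $u=g_0$, and restarts with $u=1$. The middle arc is sliding, with $\alpha=-g_0$ and $\beta=1$. The covector $\lambda(t)=(0,\operatorname{dist}(t,[\tau_1,\tau_2]))$ defines a multiplier with $\gamma=0$ and $\Phi=g_0\,d$, and the assumptions hold. Every $w\in\widetilde V$ vanishes on the first two arcs, so $V=\{0\}$. By Theorem~\ref{main}, this maneuver is a strict strong local minimizer of the absolute work.

\section{Conclusions}
Under Assumptions~\ref{A1} and~\ref{A2}, tangencies, switchings and sliding on $\{\psi=0\}$ are all accounted for by a finite-dimensional second variation. Its positivity is sufficient for quadratic growth. It is also necessary when $Z$ has measure zero and there is no abnormal lift.

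We have not treated singular arcs with $\psi\neq0$, for which we refer to \cite{CP20}, nor bang arcs that are tangent to $\{\psi=0\}$ exactly at a node. In the latter case the contact term and the node term no longer separate.

\appendix
\section*{Appendices}

\section{Details on the Expansion of the Cost}\label{app:goh}
We prove Lemma~\ref{lem:goh}. Let $G(t,w,x)=\exp(wg_t)(x)$, and write $\zeta=G(t,w,\chi)$. Since $\partial_wG=g_t(G)$, equation \eqref{dyn} becomes
\[
\dot\chi=-(D_xG)^{-1}\partial_tG=-w\dot g+O\big(|w|(|w|+|\chi|)\big),\qquad\chi(0)=0 .
\]
For small $r$, Gronwall's lemma shows that $\chi$ exists on $[0,T]$, with $\chi=\eta_w+O(r^2)$ and $\dot\chi=\dot\eta_w+O(r^2)$. Hence $\zeta=z_w+O(r^2)$, and
\[
\psi_t(\zeta)-a-\nu\zeta=\tfrac12D^2\psi_t(0)[z_w]^2+O(r^3).
\]

Let $K(t,w,x)=p(t)\big(G(t,w,x)-x-wg(t)\big)$. Then $\partial_wK=p\,(g_t(G)-g)$, so
\begin{equation}\label{K}
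\int_0^Tv\,p\big(g_t(\zeta)-g\big)dt=K(T,w(T),\chi(T))-\int_0^T\big(\partial_tK+D_xK\,\dot\chi\big)dt .
\end{equation}
The Taylor expansion of $K$ in $(w,x)$ begins with $K_2=A(t)\big(wx+\frac12w^2g(t)\big)$. The remainder and its $t$-derivative are $O(r^3)$, and its $x$-derivative is $O(r^2)$. Up to $O(r^3)$, we may thus replace $(K,\chi)$ by $(K_2,\eta_w)$ on the right of \eqref{K}. The result is
\[
K_2(T,w(T),\eta_w(T))-\int_0^T\big(\partial_tK_2(t,w,\eta_w)-w^2A\dot g\big)dt .
\]
We have $\partial_wK_2(t,w,\eta_w)=Az_w$. By the chain rule, the last expression equals $\int\dot w\,Az_w\,dt$; if $w$ has jumps, the sum in the definition of $Q_\lambda$ is added. With \eqref{identity}, this proves the expansion. The expression does not involve $\dot w$, which proves the continuity of $Q_\lambda$. \qed

\section{Details on the Local Problem at a Node}\label{app:node}
We prove Proposition~\ref{prop:node}. Write $v=u-\bar u$, and note that $\int vB\,ds=\ep\bar b$, as an improper integral. Let $U=W+\bar us$, so that
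\[
U'=u,\qquad Y=\alpha s+\beta U+b^- .
\]
On a bang or zero side, $W(\pm R)$ differs from its limit by $o(1/R)$.

The local problem, the simple profiles and the formulas for $q_\lambda$ are invariant under two changes of sign: that of $(\alpha,\beta,\bar\mu,Y,B)$, and that of $(u,\bar u,W,\beta,\gamma)$. At nodes (N1) we also use the reversal $s\mapsto-s$, which changes the signs of $\alpha,\beta,\gamma$ and exchanges the two sides.

\paragraph{Nodes (N0).} By Lemma~\ref{lem:signs}(ii) and $0\le eu\le1$,
\[
\cN_\lambda(u)=e\sigma\ep\bar b+|e\gamma-\sigma\alpha|\int|s||v|\,ds .
\]
We have $|v|\le1$, and $v$ has opposite signs on the two half-lines. Hence $|v|$ has mass at least $|\ep|$ on one of them, and $\int|s||v|\ge\ep^2/2$, with equality for $u^*$. All the assertions follow.

\paragraph{Nodes (N1)--(N3): a common identity.} Since $\gamma=\kappa\alpha$, formula \eqref{n} can be rearranged as
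\begin{equation}\label{rearr}
n_\lambda=\big(|uY|-\kappa uY\big)+\kappa vB-(\bar\mu-\kappa\bar u)(Y+\beta sv).
\end{equation}
The first bracket is nonnegative. The factor $\bar\mu-\kappa\bar u$ vanishes on zero and sliding sides. We shall also use the following observation.
\begin{itemize}
\item[$(*)$] If $uY=0$ a.e.\ on an interval, then a.e.\ on it either $u=0$ and $Y'=\alpha$, or $Y=Y'=0$ and $\beta u=-\alpha$. In particular $\alpha Y$ is nondecreasing there.
\end{itemize}

\paragraph{Nodes (N2) and (N3).} Here
\[
\cN_\lambda(u)=\kappa\ep\bar b+\int(|uY|-\kappa uY)\,ds .
\]
The simple profile has $u^*Y=0$, and so it is minimal, except at a node (N3) with $\ep\neq0$ and $\alpha(\alpha+\beta\sgn\ep)>0$.

In that case normalize $\alpha>0$ and $\ep>0$, so that $\alpha+\beta>0$. For $x\in(0,\ep)$, let $s(x)$ be the first time at which $U=x$. Since $u\le1$, the function $s(x)-x$ is nondecreasing, and hence so is $Y(s(x))-(\alpha+\beta)x$. Define $\ell$ by letting $\ell\ep$ be the measure of $\{x:Y(s(x))<0\}$. Then, for $x\neq\ell\ep$, the number $Y(s(x))$ has the sign of $x-\ell\ep$ and modulus at least $(\alpha+\beta)|x-\ell\ep|$.

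The running maximum of $U$ has derivative between $0$ and $u_+$. Taking it as a new variable, we get
\[
\int(|uY|-\kappa uY)\,ds\ge\int_0^\ep(|Y|-\kappa Y)(s(x))\,dx\ge\frac{(\alpha+\beta)\ep^2}2\big[(1+\kappa)\ell^2+(1-\kappa)(1-\ell)^2\big],
\]
with equality for $u^*$.

Now let $b^-=\ep=0$ and $\cN_{\wla}(u)=0$. Since $|\kappa|<1$, we have $uY=0$ a.e. By $(*)$, $u=0$ a.e.\ outside the interval $\{Y=0\}$, and $\beta u=-\alpha$ a.e.\ on it. At a node (N3), $\ep=0$ forces this interval to be a point. At a node (N2), $Y$ is monotone, tends to $0$ on the sliding side, and equals $\alpha s$ where it is nonzero. In both cases $u=\bar u$.

\paragraph{Nodes (N1).} Normalize so that the bang arc is on the left, $e=1$ and $\alpha>0$. By Lemma~\ref{lem:signs}, $k=\alpha+\beta<0$ and $\sigma=1$. Put $c_0=(1-\kappa)/(2|k|)$. For $s<0$ we have $Y+\beta sv=(ks^2/2+sB)'$. So \eqref{rearr} gives
\[
\cN_\lambda(u)=\kappa\ep\bar b+c_0(b^-)^2+\lim_{R\to\infty}\Big(\int_{-R}^R(|uY|-\kappa uY)\,ds-c_0Y(-R)^2\Big).
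\]
The function $U-s$ is nonincreasing and vanishes at $-\infty$. Hence $X=kU+b^-$ satisfies $Y-X=\alpha(s-U)\ge0$, and $X(-R)_+^2-Y(-R)^2\to0$.

If the right side is a zero arc, then $X(R)\to Y_*$. If it is sliding, then $X(R)\to-\infty$ and $Y_*=0$. Since $(1-\kappa)uX_+=-c_0(X_+^2)'$, in both cases
\[
\cN_\lambda(u)=q_\lambda+\int_\R\big(|uY|-\kappa uY-(1-\kappa)uX_+\big)ds .
\]
The integrand is nonnegative, because $|uY|-\kappa uY\ge(1-\kappa)u_+Y_+\ge(1-\kappa)uX_+$. It vanishes for $u^*$.

Now let $b^-=\ep=0$ and $\cN_{\wla}(u)=0$, so that the integrand vanishes a.e. Then, at almost every point where $uY\neq0$, we have $Y=X>0$ and hence $U=s$. Let $s_0=\sup\{s:U(s)=s\}\in[-\infty,\infty)$. Observation $(*)$ applies on $(s_0,\infty)$. Since $Y(-\infty)=+\infty$, it shows that $s_0$ is finite.

Before $s_0$ we have $u=1$ and $Y=ks$, so $s_0\le0$. If $s_0<0$, then $Y>0$ and $u=0$ after $s_0$, contradicting $U(+\infty)\in\{0,+\infty\}$. So $s_0=0$. For $s>0$, it follows that $u\ge0$ and that $Y$ is nondecreasing from $Y(0)=0$. On a zero side, $U(+\infty)=0$ gives $u=0$. On a sliding side, $Y(+\infty)=0$ gives $Y=0$. In both cases $u=\bar u$.

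\paragraph{Nodes (N4).} Normalize $u^\pm=\pm1$, so that $\gamma\ge|\alpha|$ and $\theta=-\ep/2$. Since $|u|\le1$, we have $U\ge\max(-s,s+\ep)$. Let $h=U(s_0)$ be the minimum of $U$, and put $\ell=2h-\ep\ge0$. The simple profile with this $\ell$ has
\[
U^*=\max(-s,\,h,\,s+\ep)\le U,\qquad U^*(s_0)=h .
\]
Let $\Pi(s,x)=\int_h^x|\alpha s+\beta x'+b^-|\,dx'$. Almost everywhere,
\[
|uY|\ge\sgn(s-s_0)\,u|Y|=\sgn(s-s_0)\Big(\frac d{ds}\Pi(s,U)-\partial_s\Pi(s,U)\Big),
\]
with equality for $u^*$. The function $\Pi$ is nondecreasing in $x$, and $\partial_s\Pi$ is $|\alpha|$-Lipschitz in $x$. For $R>|s_0|$, therefore,
\[
\int_{-R}^R\big(|uY|-|u^*Y^*|\big)ds\ge-|\alpha|\int_{-R}^R(U-U^*)\,ds .
\]
After an integration by parts, the other terms of \eqref{n} contribute $\gamma\int_{-R}^R(U-U^*)\,ds+o(1)$ to the difference of the two costs. Thus
\[
\int_{-R}^R\big(n_\lambda(u)-n_\lambda(u^*)\big)ds\ge(\gamma-|\alpha|)\int_{-R}^R(U-U^*)\,ds+o(1)\qquad(R\to\infty).
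\]
This proves the inequality. Since $\gamma>|\alpha|$ for $\wla$, it also proves the last assertion.

It remains to evaluate $\cN_\lambda(u^*)$. For large $R$, put $\Gamma=\sum_\pm Y(\pm R)^2/(2|k^\pm|)$. Direct integration along $u^*$ gives
\begin{gather*}
\int_{-R}^R|u^*Y|\,ds=\Gamma+\frac{Y_1|Y_1|}{2k^-}-\frac{Y_2|Y_2|}{2k^+},\qquad \int_{-R}^RW\,ds=\ep R+\frac{\ep^2+\ell^2}4,\\
\int_{-R}^R\bar\mu\,(Y+\beta sv)\,ds=\Gamma-\frac{(b^-)^2}{2|k^-|}-\frac{(b^+)^2}{2|k^+|}.
\end{gather*}
Since $n_\lambda=|uY|-\bar\mu(Y+\beta sv)-\gamma sv$ and $-\int_{-R}^Rsv\,ds=\int_{-R}^RW\,ds-\ep R$, we obtain $q_\lambda$. \qed

\section{Details on the Contact Term}\label{app:contact}
We prove Proposition~\ref{prop:contact}. For small $r$, the integrand in \eqref{contact} is supported near $Z$, so each $s\in Z$ can be treated separately. As $w'\to w$, the functions $b_{w'}$ converge to $b$ on the bang arcs together with their derivatives.

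First take $w'=w$ and $m<\infty$, and consider one side of $s$. If $ab\ge0$ there, or if $l\ge m$, the integrand vanishes for small $r$. Otherwise, the substitution $|t-s|=r^{1/(m-l)}x$ shows that twice the integral is
\[
r^{(m+1)/(m-l)}\Big(2\int_0^\infty\big(|a_m|x^m-|b_l|x^l\big)_-dx+o(1)\Big).
\]
The exponent exceeds $2$ exactly when $m<2l+1$. When $m=2l+1$ it equals $2$, and the constant is $b_l^2/((l+1)|a_m|)$. If $\dim V=1$ and $w\ne0$, then $w'=(1+o(1))w$, and the scalar factor can be absorbed in $r$. Since $\cC(0)=0$, this proves (ii).

We turn to the lower bound in (i), for arbitrary $w'\to w$. If $m=1$, the substitution $t=s+rx$ gives the limit $b(s)^2/|\dot a(s)|$. If $m\ge2$ and $b(s)\sgn a<0$ on one side of $s$, the integrand is at least $cr$ on an interval of length $c\sqrt r$, so the limit is $+\infty$.

If $a$ changes sign and $m\ge3$, add the integrands at $s\pm\sqrt r\,x$ and use $x_-+x'_-\ge(x+x')_-$. The terms containing $b_{w'}(s)$ cancel. By Fatou's lemma, the lower limit is at least
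\[
4\int_0^\infty\Big(\tfrac16|a'''(s)|\,x^3+\sigma_s\dot b(s)\,x\Big)_-dx .
\]
This equals $6(\sigma_s\dot b(s))_-^2/|a'''(s)|$ if $m=3$, and $+\infty$ if $m>3$ and $\sigma_s\dot b(s)<0$. Hence $\cC\ge\sum_s\cC_s$.

Finally, under the stated bounds on the orders, the limit computed above for $w'=w$ equals $\cC_s(w)$ at each interior zero. It vanishes at $0$ and $T$, because $b(0)=b(T)=0$. This proves the equality in (i). \qed

\end{document}
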